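# Clustering by Zeros Alone in the Sparse Popularity Adjusted Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse Popularity Adjusted Block Model has two ingredients: blocks of rank one and a pattern of structural zeros. Existing methods use the first ingredient to find the communities. We show that the second one suffices. Suppose that there are $K$ communities of equal size, and that each node is active in its own community and, with probability $\sigma$, in each of the others. The nonzero connection probabilities are arbitrary numbers not smaller than $p$, and an adversary may add any edges that respect the zeros. We prove that exact recovery of the communities and the support has the sharp threshold
$$p_c=\frac Kn\max\Big\{\frac{\ln (nK)}{\sigma},\ \frac{\ln\big(n(1-\sigma)^K\big)}{1-\sigma}\Big\}$$
throughout the range $2\le K=o(n/\ln n)$. Above $p_c$, the true partition is the unique balanced partition with the sparsest observed support, and it can be found in polynomial time. Below $p_c$, every method fails, even if all nonzero probabilities are equal.

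## 1 Introduction

### 1.1 Block Models with Structural Zeros

Let $A$ be the adjacency matrix of an undirected network on $V=\{1,\dots,n\}$. The nodes are divided into communities $V_1,\dots,V_K$, and $c_i$ is the community of node $i$. In the Popularity Adjusted Block Model (PABM) of Sengupta and Chen (2018), edges are independent with probabilities
$$P_{ij}=\Lambda_{i,c_j}\Lambda_{j,c_i},\qquad \Lambda\in[0,1]^{n\times K},$$
so each of the $K^2$ blocks of $P$ has rank at most one.

Noroozi, Pensky and Rimal (2021), henceforth NPR, observed that this model accommodates *structural zeros*. If $\Lambda_{ik}=0$, node $i$ never links to community $k$, although it may have many links elsewhere. They estimate the communities and the support $J$ of $\Lambda$ by minimizing the error of blockwise rank one approximation plus a penalty on $|J|$.

We ask what happens if the approximation error is discarded and only the penalty is kept. Do the zeros alone determine the communities, with no model for the nonzero probabilities? If so, how dense must the network be, and can the communities be computed?

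### 1.2 Results and Related Work

For random zero patterns, we answer all three questions. Minimizing the penalty recovers the communities and the support exactly as soon as $p\ge(1+\varepsilon)p_c$ (Theorem 2), and so does a polynomial time algorithm (Theorem 4). The threshold cannot be lowered even in a PABM with equal nonzero probabilities (Theorem 3).

The closest earlier statement is Lemma 1 of NPR. It recovers $J$ when the communities are *known*, $K\le\sqrt n$ and $p\gtrsim K\sqrt{\ln n/n}$. Here the communities are unknown and $p\asymp K\ln n/n$. The clustering guarantees of NPR and of Noroozi, Rimal and Pensky (2021) concern a combinatorial least squares estimator. Koo, Tang and Trosset (2023) and Yuan et al. (2025) study exact clustering by spectral methods built on $K^2$ eigenvectors. Dreveton et al. (2025) find the optimal clustering error for positive popularities and show that a difference in edge densities is not needed. All these works rely on the product form of $P$, which we do not assume. We also allow $K>\sqrt n$, where $P$ cannot have rank $K^2$ and the linear independence assumption of NPR must fail.

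If $K$ is fixed and the nonzero probabilities are equal, our model is a stochastic block model with $K2^{K-1}$ blocks. The value $p_c$ then agrees with the Chernoff–Hellinger threshold of Abbe and Sandon (2015). For fixed $K$, our contribution is that this value survives arbitrary probabilities and added edges.

Adversaries who add edges go back to Blum and Spencer (1995) and Feige and Kilian (2001), who studied planted colorings and independent sets. From the latter we borrow the plan of following a semidefinite program by a matching-type correction. Improving a seed set by a minimum cut is also the idea of Andersen and Lang (2008). The duality argument behind Theorem 1 is in the spirit of Guédon and Vershynin (2016). Louis and Venkat (2018) treat a related semi-random model with one sparse vertex cut. In the usual semi-random block model (see, e.g., Perry and Wein, 2017), edges may be added only inside communities, whereas here they may also be added across them.

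Section 2 defines the model and the optimization problems. Section 3 contains the statistical results and Section 4 the algorithm. All proofs are in Appendix A.

## 2 Clustering and Support Estimation from Zeros

### 2.1 Notation

For a matrix $B$, we write $\|B\|_{op}$, $\|B\|_*$ and $\|B\|_1$ for the spectral norm, the nuclear norm and the sum of the absolute values of the entries. Row $i$ is $B_i$, and $B_U$ consists of the rows indexed by $U$. For $X,Y\subseteq V$, let $1_X$ be the indicator vector and $B(X,Y)=1_X^TB1_Y$. The centering matrix is $\Pi=I-1_V1_V^T/n$.

The set $N(X)$ consists of all nodes, inside or outside $X$, that have an $A$-neighbor in $X$. We put $m=n/K$. "With high probability" means with probability tending to one. Partitions and supports are identified up to relabeling of the communities.

### 2.2 The Zero Pattern and the Network

Let $S_i=\{k:(i,k)\in J\}$ be the set of communities in which node $i$ is *active*, and let $T_k=\{i:k\in S_i\}$. The pairs that may be linked are described by
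$$M_{ij}=\mathbb 1\{c_j\in S_i\}\,\mathbb 1\{c_i\in S_j\}.$$

**Assumption A1.** Given $(c,J)$, a graph $G$ has independent edges $G_{ij}\sim\text{Bernoulli}(pM_{ij})$, $i<j$. The observed graph $A$ is any simple graph with $G\le A\le M$ entrywise. It may depend on $c$, $J$ and $G$.

By coupling, A1 covers every network with independent edges such that $P_{ij}=0$ when $M_{ij}=0$ and $P_{ij}\ge p$ when $M_{ij}=1$. In particular, it covers every sparse PABM whose nonzero probabilities are at least $p$.

For exact recovery we use the independent version of the zero pattern in the simulations of NPR.

**Assumption A2.** The number $\sigma\in(0,1)$ is fixed, and $s=1-\sigma$. The number $K=K(n)\ge2$ is known, $m$ is an integer, and $m/\ln n\to\infty$. The partition is uniform among those with $|V_k|=m$ for all $k$. Each $S_i$ contains $c_i$, and contains every other $k$ independently with probability $\sigma$.

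### 2.3 Optimization Procedures

For a partition $(X_1,\dots,X_K)$, the *observed support* of NPR is $\breve J=\{(i,k):i\in N(X_k)\}$. For a given $K$, their non-separable penalty increases with the size of the support. Keeping only this penalty gives the problem
$$\text{minimize}\quad |\breve J|=\sum_{k=1}^K|N(X_k)|\quad\text{over partitions with } |X_1|=\dots=|X_K|=m. \tag{1}$$
A nearly identical objective is called the communication volume in parallel computing (Hendrickson and Kolda, 2000).

We also need a convex procedure. Although $M$ may have rank $K^2$, its zeros are described by a matrix of rank at most $K$:
$$1-M_{ij}=\min(1,B^*_{ij}+B^*_{ji}),\qquad B^*_{ij}=\mathbb 1\{j\notin T_{c_i}\}.$$
This suggests declaring as many structural zeros as a nuclear norm budget permits:
$$\text{maximize}\quad \Phi(B)=\sum_{i,j}\min(1,B_{ij}+B_{ji})\quad\text{s.t.}\quad 0\le B_{ij}\le 1-A_{ij},\quad \|B\|_*\le n\sqrt K. \tag{2}$$
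This is a semidefinite program. By a solution we mean a feasible point whose value is within 1 of the optimum, and such a point can be found in polynomial time. Given $B$, we set
$$\hat M_{ij}=\max(0,1-B_{ij}-B_{ji}). \tag{3}$$

## 3 The Errors of Support Estimation and Clustering

### 3.1 The Estimation Error

The first result holds for every zero pattern and all community sizes.

**Theorem 1.** *Let $(c,J)$ be arbitrary, let A1 hold, and let $np\ge\ln n$. There is an absolute constant $C$ such that, with probability at least $1-1/n$, for every admissible $A$ and every solution of (2),*
$$n^{-2}\|\hat M-M\|_1\le C\sqrt{K/(np)}.$$

### 3.2 Detectability of Clusters

From now on A1 and A2 hold, and
$$p_c=\max(p_1,p_2),\qquad p_1=\frac{\ln(nK)}{\sigma m},\qquad p_2=\frac{\ln(ns^K)}{sm}.$$
Note that $p_c\asymp\ln n/m\to0$.

**Conventions.** The following apply to all lemmas and to the proofs of Theorems 2 and 4.

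- By thinning $G$, we take $p=(1+\varepsilon)p_c$ with a fixed $\varepsilon>0$.
- By passing to subsequences, we assume that either $K$ is fixed or $K\to\infty$.
- Lemmas 1–3 are deterministic statements that hold, for large $n$, on the high probability event of Lemmas 4 and 5 in the Appendix. This event does not involve $A$.
- Every $o(\cdot)$ is a deterministic bound, uniform over nodes, sets and admissible $A$. Constants may depend on $\sigma$, $\varepsilon$ and, when it is fixed, $K$.

Lemmas 4 and 5 provide a constant $\delta>0$ and a set $L$ of atypical nodes. Here $L=\emptyset$ if $K$ is fixed, and $|L|\le n/K^3$ otherwise. In both cases $K|L|=o(m)$. Moreover,
$$N(V_k)=T_k,\qquad |T_k|=\mu+o(n),\qquad\text{where } \mu=n-s(K-1)m .$$
Call $X$ *close* to $V_k$ if $|X\triangle V_k|=o(m)$. The first lemma says that, with one exception, only sets close to communities have such small neighborhoods.

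**Lemma 1.** *Let $|X|\ge m$ and $|N(X)|\le\mu+o(n)$. Then either $X$ is close to a community, or $K$ is fixed and $X$ is* dual*: it differs in $o(n)$ nodes from $\bigcup_{k\in I}V_k\setminus T_l$, where $|I|=1/s\ge2$ and $l\notin I$. In addition, if $K$ is fixed, every $X$ with $|X|\ge m$ satisfies $|N(X)|\ge\mu-o(n)$.*

The second lemma describes perturbations of a community. Fix $k$. For $Y\subseteq V_k$, let $R(Y)$ be the set of $j\in T_k$ all of whose $G$-neighbors in $V_k$ lie in $Y$. For $W\subseteq V\setminus V_k$, let $Q(W)$ be the set of $j\notin T_k$ that have a $G$-neighbor in $W$. Since $A\ge G$,
$$\big|N\big((V_k\setminus Y)\cup W\big)\big|\ge |T_k|-|R(Y)|+|Q(W)|. \tag{4}$$

**Lemma 2.** *Let $\beta=1/\lceil\sqrt{\ln n}\,\rceil$. Then $R(\emptyset)=\emptyset$, and*

*(a) $|R(Y)|<\beta|Y|$ if $1\le|Y|\le\delta m$;*

*(b) $|R(Y)|\le K|Y|+o(n)$ for all $Y$;*

*(c) $|Q(W)|>|W|$ if $1\le|W|\le\delta m$;*

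*(d) $|Q(W)|\ge4K\min(|W\setminus L|,\lfloor\delta m\rfloor)$ for all $W$.*

### 3.3 The Threshold for Exact Recovery

**Theorem 2.** *Let A1 and A2 hold with $p\ge(1+\varepsilon)p_c$ for a fixed $\varepsilon>0$. With high probability, simultaneously for all admissible $A$, the true partition is the unique solution of (1), and its observed support equals $J$.*

**Theorem 3.** *Let A1 and A2 hold with $p\le(1-\varepsilon)p_c$ for a fixed $\varepsilon>0$. Let $A=G$, so that the network is a PABM with $\Lambda_{ik}=\sqrt p$ on $J$. Then every estimator recovers the pair (partition, support) with probability tending to zero. If $p\le(1-\varepsilon)p_1$, this remains true when the partition is revealed.*

**Example 1.** The value $p_1$ is the sharp threshold for recovering $J$ when the communities are known. Necessity is part of Theorem 3. Sufficiency follows from a union bound, since above $p_1$ every $(i,k)\in J$ is witnessed by an edge.

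If $s\ge1/2$, then $p_c=p_1$ for every $K$. In this case neither the unknown communities nor the adversary raises the threshold. If $s<1/2$ and $K/\ln n\to\kappa\in[0,\infty]$, then
$$\frac{p_c}{p_1}\to\max\Big\{1,\ \frac\sigma s\big(1-\kappa\ln(1/s)\big)\Big\}.$$
Thus unknown communities cost a factor $\sigma/s$ when $K$ is fixed, and this cost disappears once $K$ exceeds a multiple of $\ln n$. NPR found an "elbow" at $s=1/2$ in a sufficient condition for their estimator with $K=2$. The exact threshold has an elbow at the same place.

**Remark 1. Scope.** The threshold concerns the partition and the support together. For large $K$, we do not determine whether the partition alone can be recovered below $p_c$. Unknown $K$, unequal sizes and $\sigma\to0$ are not covered by Theorems 2–4.

## 4 Implementation of Clustering

Theorem 1 does not give exact recovery by itself, because a small average error may destroy many whole communities when $K$ is large. We therefore extract the communities one at a time and reduce the nuclear norm budget after each extraction.

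For nonnegative node weights $w$, write $w(X)=\sum_{i\in X}w_i$. The function $w(X)-|N(X)|$ is maximized by one minimum cut (Picard, 1976). To see this, take two copies of $V$. Join the source to $i$ with capacity $w_i$, join $i$ to the second copy of each of its neighbors with infinite capacity, and join each second copy to the sink with capacity 1.

For a seed $X^0$, let $F(X^0)$ be any maximizer of $w(X)-|N(X)|$ over $X\subseteq V$, where
$$w_i=2K\ \text{ for } i\in X^0,\qquad w_i=\beta\ \text{ for } i\notin X^0 .$$

**Lemma 3.** *If $X^0$ is close to $V_k$, then $D=F(X^0)$ satisfies*
$$V_k\subseteq D,\qquad |D\setminus V_k|\le2|L|,\qquad |N(D)\setminus T_k|\le4K|L|. \tag{5}$$

**Algorithm.** For $t=0,\dots,K-1$, given sets $D_1,\dots,D_t$, put $U=V\setminus\bigcup_{k\le t}D_k$ and perform Steps 1–3. Then perform Step 4.

1. For $i\notin U$, fix $B_i=1_{V\setminus N(D_k)}$, where $k$ is the first index with $i\in D_k$. Solve (2) over the remaining rows, with the norm constraint replaced by $\|B_U\|_*\le(K-t)\sqrt{mn}$. Define $\hat M$ by (3).
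2. Compute $\hat\Gamma=\hat M\Pi\hat M/n$. For each $i\in V$, let $X^0_i$ index the $m$ largest entries of $\hat\Gamma_i$, and form the candidate $F(X_i^0)$.
3. Among the candidates $X$ with $|X|\ge m$ and $|X\cap U|\ge m/2$, choose one that minimizes
$$\operatorname{cost}(X)=|N(X)|+\frac1n\sum_{i,j\in X}(1-\hat M_{ij}),$$
and set $D_{t+1}=F(X)$. Stop if there is no such candidate.
4. For each $k$, put $O_k=D_k\setminus\bigcup_{l\ne k}D_l$. Output a maximizer $\hat V_k$ of $|X|-|N(X)|$ over $O_k\subseteq X\subseteq D_k$, together with $\hat T_k=N(\hat V_k)$.

The algorithm solves $K$ semidefinite programs and $O(nK)$ minimum cut problems. It uses neither $p$ nor $\sigma$.

**Theorem 4.** *Under the conditions of Theorem 2, with high probability and simultaneously for all admissible $A$, the algorithm returns exactly the pairs $(V_k,T_k)$, $k=1,\dots,K$, in some order.*

## Appendix A

### A.1 Proof of Theorem 1

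We use Theorem 5.2 of Lei and Rinaldo (2015) in the following form. If a graph $G$ has independent edges with probabilities at most $p$, and $np\ge\ln n$, then $\|G-\mathbb EG\|_{op}\le C\sqrt{np}$ with probability at least $1-1/n$, for an absolute constant $C$. Since $M-\mathbb EG/p$ is diagonal with entries in $\{0,1\}$, on this event
$$\|M-G/p\|_{op}\le C'\sqrt{n/p}. \tag{6}$$

Let $B\ge0$ and $H_{ij}=1-\hat M_{ij}=\min(1,B_{ij}+B_{ji})$. The number of zeros of $M$ is $\Phi(B^*)$, so
$$\|\hat M-M\|_1=\sum_{M_{ij}=1}H_{ij}+\sum_{M_{ij}=0}(1-H_{ij})=2\langle M,H\rangle+\Phi(B^*)-\Phi(B).$$
Since $\langle M,H\rangle\le2\langle M,B\rangle$, this gives
$$\|\hat M-M\|_1\le4\langle M,B\rangle+\Phi(B^*)-\Phi(B). \tag{7}$$

The matrix $B^*$ vanishes wherever $M_{ij}=1$, and $\|B^*\|_*\le\sum_k\sqrt{n|V_k|}\le n\sqrt K$. Hence $B^*$ is feasible, and a solution $B$ has $\Phi(B^*)-\Phi(B)\le1$. Since $B$ vanishes on the edges of $G$,
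$$\langle M,B\rangle=\langle M-G/p,B\rangle\le\|M-G/p\|_{op}\|B\|_* . \tag{8}$$
Combining (6)–(8) proves the theorem. ∎

### A.2 Proof of Theorem 2

Since $N(V_k)=T_k$, the true partition has observed support $J$. Suppose that $|X|=m$, that $X$ is close to $V_k$, and that $X\ne V_k$. Then $X=(V_k\setminus Y)\cup W$ with $1\le|Y|=|W|\le\delta m$. By (4) and Lemma 2(a),(c),
$$|N(X)|>|T_k|. \tag{9}$$
Now let $(X_1,\dots,X_K)$ be a balanced partition with $\sum_k|N(X_k)|\le\sum_k|T_k|$.

Suppose $K\to\infty$. By Lemma 1, the parts with $|N(X_k)|\le\max_l|T_l|$ are close to communities. These communities are distinct because the parts are disjoint. Match each such part to its community, and match the other parts to the other communities arbitrarily. By (9), every matched pair $(X,V_l)$ has $|N(X)|\ge|T_l|$, with equality only if $X=V_l$. Summing shows that the two partitions coincide.

Suppose $K$ is fixed. By Lemma 1, each part has $|N(X_k)|\ge\mu-o(n)$. Hence each also has $|N(X_k)|\le\mu+o(n)$, and so is dual or close to a community. By Lemma 4(b), each community contains order $n$ nodes that are active everywhere. A dual set contains only $o(n)$ of them, and so does a set close to another community. Therefore every community is close to some part, and (9) again completes the proof. ∎

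### A.3 Proof of Theorem 3

Let $\theta$ be the pair $(c,J)$ up to relabeling, and let $\pi(\cdot\mid A)$ be its posterior. Every such class consists of $K!$ equally probable labeled pairs. For any estimator $\hat\theta$ and any $\eta>0$,
$$\mathbb P(\hat\theta=\theta)\le\eta+\mathbb P\big(\pi(\theta\mid A)>\eta\big).$$
It therefore suffices to find, with high probability, a diverging number of alternatives whose posterior is at least a constant multiple of that of $\theta$. We condition on a pattern that satisfies Lemma 4(a), which does not involve $p$.

*The case $p\le(1-\varepsilon)p_1$.* There are at least $\sigma nK/5$ pairs $(i,l)\in J$ with $c_i<l$. Call such a pair silent if $i$ has no neighbor in $V_l$. These events involve disjoint sets of edges, so they are independent. Each has probability
$$(1-p)^{(\sigma+o(1))m}\ge(nK)^{-1+\varepsilon/2}.$$
Hence the number of silent pairs diverges in probability. Deleting one silent pair from $J$ multiplies the prior by $s/\sigma$ and does not decrease the likelihood. These alternatives leave $c$ unchanged, which also proves the last claim of the theorem.

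*The case $p_2\ge p_1$ and $p\le(1-\varepsilon)p_2$.* Here $ns^K\ge n^{s/\sigma}$, so $K=O(\ln n)$. The number of nodes $i\in V_1$ with $S_i=\{1,2\}$ is $\text{Binomial}(m,\sigma s^{K-2})$. With high probability it exceeds $\sigma ns^K/(2K)$. Call such a node ambiguous if it has no neighbor in $V_1\setminus T_2$. Given the pattern, these events are independent, each with probability
$$(1-p)^{(s+o(1))m}\ge(ns^K)^{-1+\varepsilon/2}.$$
Hence the number of ambiguous nodes in $V_1$ diverges in probability. The same holds with 1 and 2 exchanged.

All neighbors of an ambiguous node lie in $(V_1\cup V_2)\cap T_1\cap T_2$. Consequently, if we swap the labels of an ambiguous node of $V_1$ and one of $V_2$, every observed edge remains allowed. The swap changes neither the prior nor the number of allowed pairs, so it preserves the posterior. Different swaps give different partitions.

Since $p_c=\max(p_1,p_2)$, one of the two cases holds for every $n$. ∎

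### A.4 Proof of Theorem 4

**Overview.** We show by induction that $D_1,\dots,D_t$ satisfy (5) for $t$ distinct communities, which we relabel $V_1,\dots,V_t$. The remaining communities are called *new*. The bounds in (5) do not depend on $t$, so errors do not accumulate.

**Step 1.** Let $E=\sum_{i\notin U}\|B_i-B_i^*\|_1$. By (5), at most $2K|L|$ of the fixed rows are taken from a wrong community, and each of the others has error at most $4K|L|$. Thus $E\le6K|L|n=o(mn)$.

The set $U$ meets only new communities, so $B^*_U$ is feasible. This gives $\Phi(B)\ge\Phi(B^*)-2E-1$. As in (8),
$$\langle M,B\rangle\le E+\|M-G/p\|_{op}(K-t)\sqrt{mn}.$$
By (7) and Lemma 5(a),
$$\|\hat M-M\|_1=o\big((K-t)mn\big). \tag{10}$$

**Step 2.** We show that some seed $X_i^0$ is close to a new community. Let $\Gamma=M\Pi M/n$. For a constant $\eta>0$ chosen below, call $i$ *good* if $\|\hat M_i-M_i\|_1\le\eta n$, and *bad* otherwise. By (10), the number of bad nodes is $b=o((K-t)m)$. For $x,y\in[0,1]^n$, changing one argument by $\eta n$ in $\ell_1$ norm changes $x^T\Pi y/n$ by at most $\eta$. In particular, $|\hat\Gamma_{ij}-\Gamma_{ij}|\le2\eta$ for good $i$ and $j$.

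*Fixed $K$.* By Lemma 4(b), a new community $V_k$ contains a good node $i$ that is active everywhere, so that $M_i=1_{T_k}$. Put $\tau=|T_k|/n=\sigma+s/K+o(1)$. Then
$$\Gamma_{ij}=\frac1n\sum_{x\in V}M_{jx}\big(\mathbb 1\{x\in T_k\}-\tau\big).$$
If $j\in V_k$, the support of $M_j$ contains $V_k$ and lies in $T_k$, so $\Gamma_{ij}\ge(1-\tau)/K$.

If $j\notin V_k$, this support has at most $(\sigma+o(1))m$ nodes in $V_k$. In any other community that it meets, the fraction of it lying in $T_k$ is $\sigma+o(1)<\tau$. Hence $\Gamma_{ij}\le\sigma(1-\tau)/K+o(1)$.

The gap between these two bounds tends to $\Delta=s^2(K-1)/K^2$. With $\eta=\Delta/5$, every good member of $V_k$ outranks every good nonmember in $\hat\Gamma_i$. Hence $|X_i^0\triangle V_k|\le2b=o(m)$.

*Growing $K$.* Put $g=\sigma^3s$ and $\eta=g/8$. For a good $i$ and $j\ne i$, call $(i,j)$ *wrong* if $\mathbb 1\{\hat\Gamma_{ij}\ge g/2\}\ne\mathbb 1\{c_i=c_j\}$. By Lemma 4(c), there are $o(m^2)$ wrong pairs with $j$ good.

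Fix a bad $j$, and let $I$ be the set of good $i$ with $\hat\Gamma_{ij}\ge g/2$. Then $M_i^T\Pi\hat M_j\ge gn/4$ for $i\in I$. Sum over $I$ and apply the Cauchy–Schwarz inequality, using $\|\hat M_j\|^2\le n$. By (12) below,
$$g^2|I|^2/16\le\Gamma(I,I)\le gm|I|+o(|I|^2+m^2).$$
Thus $|I|=O(m)$, and $j$ belongs to at most $|I|+m=O(m)$ wrong pairs.

The total number of wrong pairs is therefore $o(m^2)+O(mb)=o((K-t)m^2)$. The new communities contain at least $(K-t)m/2$ good nodes, so one of these nodes, $i$, has only $o(m)$ wrong pairs $(i,j)$. The set $\{j:\hat\Gamma_{ij}\ge g/2\}$ is then close to $V_{c_i}$. The seed $X_i^0$ has size $m$ and either contains this set or is contained in it, so the seed is close to $V_{c_i}$ as well.

**Step 3.** By Lemma 3, the seed just found produces a candidate $D$ that satisfies (5) for a new community. It is eligible, since $|D|\ge m$ and $|D\cap U|\ge m-2K|L|$. Also $|N(D)|\le\mu+o(n)$.

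The second term of $\operatorname{cost}(D)$ is $o(n)$. For growing $K$, this holds because $|D|=o(n)$. For fixed $K$, it follows from (10), because $D$ is then a community and $M=1$ on $D\times D$. Therefore the selected candidate $X$ has $\operatorname{cost}(X)\le\mu+o(n)$, and Lemma 1 applies to it.

Suppose $X$ were dual. It would then contain order $n$ nodes with $S_i=\{c_i\}$ from each of two communities, and $M$ vanishes between these two groups. By (10), the second term of the cost would be of order $n$. The first term is at least $\mu-o(n)$, which gives a contradiction.

Hence $X$ is close to a community. This community is new because $|X\cap U|\ge m/2$. Lemma 3 applied to $D_{t+1}=F(X)$ completes the induction.

**Step 4.** Since $V_l\subseteq D_l$ for all $l$, we have $O_k\subseteq V_k\subseteq D_k$. Moreover, $|V_k\setminus O_k|\le2K|L|$ and $|D_k\setminus V_k|\le2|L|$. So every feasible set has the form $X=(V_k\setminus Y)\cup W$ with $|Y|,|W|\le\delta m$. By (4),
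$$\big(|X|-|N(X)|\big)-\big(m-|T_k|\big)\le\big(|R(Y)|-|Y|\big)+\big(|W|-|Q(W)|\big).$$
By Lemma 2(a),(c), the right side is negative unless $Y=W=\emptyset$. Thus $\hat V_k=V_k$ and $\hat T_k=T_k$. ∎

### A.5 Proofs of Lemmas 1, 2 and 3

If $G(X,Y)=0$, then $M(X,Y)=1_X^T(M-G/p)1_Y$, and Lemma 5(a) gives
$$M(X,Y)=o\big(\sqrt{mn|X||Y|}\big). \tag{11}$$

**Proof of Lemma 1.** Put $Y=V\setminus N(X)$, so that (11) applies.

*Growing $K$.* Let $v=M1_X/|X|$, $\alpha_k=|X\cap V_k|/|X|$ and $y=|Y|/n\ge s-o(1)$. By Lemma 4(c) and $|L|=o(m)$, the entries of $v$ have mean $\sigma^2+o(1)$. By (11) and $|X|\ge m$, their sum over $Y$ is $o(n)$. Hence
$$\langle\Pi v,\Pi1_Y\rangle=-\sigma^2yn+o(n).$$
On the other hand, $\|\Pi1_Y\|^2=ny(1-y)$, and (12) gives $\|\Pi v\|^2\le n\big(\sigma^3s\sum_k\alpha_k^2+o(1)\big)$. The Cauchy–Schwarz inequality yields
$$\sigma^4y\le(1-y)\,\sigma^3s\sum_k\alpha_k^2+o(1).$$
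Since $y\ge s-o(1)$, we obtain $\max_k\alpha_k\ge\sum_k\alpha_k^2\ge1-o(1)$. Together with $|X|\ge m$, this shows that $X$ is close to a community.

*Fixed $K$.* At first assume only that $|X|\ge m$. The entry $M_{ij}$ depends only on the *types* $(c_i,S_i)$ and $(c_j,S_j)$, and the number of types is bounded. By (11), $M(X,Y)\le\eta_n^2n^2$ with $\eta_n\to0$. From each of $X$ and $Y$, delete every type that has at most $\eta_nn$ representatives in that set. This removes $o(n)$ nodes and leaves sets $X'$ and $Y'$ with $M(X',Y')=0$.

Let $I$ index the $r\ge1$ communities that meet $X'$. Let $H$ index the $a\ge0$ communities in which no node of $X'$ is active. Then $I\cap H=\emptyset$, and $X'$ is contained in
$$X^\circ=\bigcup_{k\in I}V_k\setminus\bigcup_{l\in H}T_l,\qquad |X^\circ|=rs^am+o(n).$$
There are finitely many pairs $(r,a)$, so $|X|\ge m$ forces $rs^a\ge1$ for large $n$.

The set $Y'$ misses $V_k$ for $k\in I$, since $M=1$ on diagonal blocks. For $l\notin I\cup H$, some $i\in X'$ is active in $l$, and hence $Y'\cap V_l\subseteq V_l\setminus T_{c_i}$. Consequently $|Y|\le\big(a+s(K-r-a)\big)m+o(n)$, that is,
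$$|N(X)|\ge\mu+\big(s(r-1)-a\sigma\big)m-o(n).$$
By Bernoulli's inequality, $r\ge s^{-a}\ge1+a\sigma/s$. The coefficient of $m$ is thus nonnegative, which proves the last claim of the lemma.

If $|N(X)|\le\mu+o(n)$, this coefficient must vanish. Then $r=s^{-a}$ and $a\in\{0,1\}$. It follows that $|X^\circ|=m+o(n)$, and so $|X\triangle X^\circ|=o(n)$. For $a=0$ the set $X^\circ$ is a community, and for $a=1$ the set $X$ is dual. ∎

**Proof of Lemma 2.** Lemma 5(b) gives $R(\emptyset)=\emptyset$.

(a) By Lemma 5(b), $G(Y,R(Y))\ge\gamma|R(Y)|\ln n$. If $|R(Y)|\ge\beta|Y|$, this contradicts Lemma 5(c).

(b) For $j\in T_k$, let $d_j=M(V_k,\{j\})$. This equals $m$ for $j\in V_k$ and $(\sigma+o(1))m$ otherwise. Hence $\sum_{j\in T_k}1/d_j=K+o(K)$. Writing $R=R(Y)$, we have
$$|R|=\sum_{j\in R}\frac{M(Y,\{j\})+M(V_k\setminus Y,\{j\})}{d_j}\le|Y|\big(K+o(K)\big)+O(1/m)\,M(V_k\setminus Y,R).$$
Since $G(V_k\setminus Y,R)=0$, the last term is $o(n)$ by (11).

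(c) If $|Q(W)|\le|W|$, enlarge $Q(W)$ to a set $Y'$ of size $|W|$. Lemma 5(b) gives $G(W,Y')\ge\gamma|Y'|\ln n$, contradicting Lemma 5(c).

(d) We may assume that the minimum is some $q\ge1$. Choose $W'\subseteq W\setminus L$ of size $q$. If $|Q(W')|<4Kq$, enlarge $Q(W')$ if necessary to a set $Y'$ with $q\le|Y'|\le4Kq$. Then $G(W',Y')\ge4\gamma Kq\ln n\ge\gamma|Y'|\ln n$, again contradicting Lemma 5(c). ∎

**Proof of Lemma 3.** Write $D=(V_k\setminus Y)\cup W$, and suppose that $Y\ne\emptyset$. Since $N(V_k)=T_k$, adding $Y$ to $D$ enlarges $N(D)$ by at most $|R(Y)|$ nodes.

- If $|Y|\le\delta m$, Lemma 2(a) gives $|R(Y)|<\beta|Y|\le w(Y)$.
- If $|Y|>\delta m$, then $K|Y|>\delta n$ and $w(Y)\ge2K|Y|-o(n)$. This exceeds $|R(Y)|$ by Lemma 2(b).

Both cases contradict the optimality of $D$, so $D=V_k\cup W$. Comparing $D$ with $V_k$ and using Lemma 2(d), we get
$$w(W)\ge|N(D)\setminus T_k|\ge|Q(W)|\ge4K\min(|W\setminus L|,\lfloor\delta m\rfloor).$$
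As $w(W)\le2K|X^0\setminus V_k|+\beta n=o(n)$, the minimum equals $|W\setminus L|$. Therefore $4K(|W|-|L|)\le w(W)\le2K|W|$. This gives $|W|\le2|L|$ and $|N(D)\setminus T_k|\le w(W)\le4K|L|$. ∎

### A.6 Supplementary Lemmas

**Lemma 4.** *With high probability, the zero pattern has the following properties.*

*(a) For distinct indices, $|V_l\cap T_k|=(\sigma+o(1))m$ and $|V_l\cap T_k\cap T_{k'}|=(\sigma^2+o(1))m$.*

*(b) If $K$ is fixed, each type $(k,S)$ with $k\in S$ has $(\sigma^{|S|-1}s^{K-|S|}+o(1))m$ nodes. In this case we set $L=\emptyset$.*

*(c) If $K\to\infty$, there is a set $L$ with $|L|\le n/K^3$ such that, for $i\notin L$ and $k\ne c_i$,*
$$M(\{i\},V)=(\sigma^2+o(1))n,\qquad M(\{i\},V\setminus T_k)=(\sigma^2s+o(1))n .$$
*Moreover, $\Gamma=M\Pi M/n$ satisfies $\Gamma_{ij}=\sigma^3s\,\mathbb 1\{c_i=c_j\}+o(1)$ for all but $o(m^2)$ pairs $i\ne j$. Consequently, for all $X\subseteq V$,*
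$$\Gamma(X,X)\le\sigma^3s\sum_k|X\cap V_k|^2+o(|X|^2+m^2). \tag{12}$$

**Proof.** Parts (a) and (b) follow from Hoeffding's inequality with deviation $m(\ln n/m)^{1/4}$ and a union bound.

For (c), let $L$ consist of the nodes with $\big||S_i|-\sigma K\big|>K^{3/4}$. Call a pair $i\ne j$ atypical if $\big||S_i\cap S_j|-\sigma^2K\big|>K^{3/4}$. Each of these events has probability $e^{-\Omega(\sqrt K)}$. By Markov's inequality, with high probability $|L|\le n/K^3$ and at most $n^2/K^3$ pairs are atypical.

The two formulas for row sums follow by summing (a) over the communities in $S_i$. Next,
$$\langle M_i,M_j\rangle=\sum_{l\in S_i\cap S_j}|V_l\cap T_{c_i}\cap T_{c_j}|.$$
For a typical pair, this is $(\sigma^3+o(1))n$ if $c_i=c_j$ and $(\sigma^4+o(1))n$ otherwise. If also $i,j\notin L$, centering subtracts $(\sigma^4+o(1))n$. At most $3n^2/K^3=o(m^2)$ pairs have been excluded.

Finally, (12) follows because $|\Gamma_{ij}|\le1$ and the diagonal contributes at most $|X|\le(|X|^2+m^2)/(2m)$. ∎

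**Lemma 5.** *There are constants $\gamma,\delta>0$ such that, with high probability:*

*(a) $\|M-G/p\|_{op}=o(\sqrt{mn})$.*

*(b) For every $k$, each $j\in T_k$ has at least $\gamma\ln n$ $G$-neighbors in $V_k$. Each $i\notin V_k$ has at least $\gamma\ln n$ $G$-neighbors outside $T_k$, and at least $4\gamma K\ln n$ of them if $i\notin L$.*

*(c) $G(X,Y)<\gamma|Y|\ln n$ whenever $1\le|X|\le\delta m$ and either $|Y|\ge|X|$, or $X$ lies in one community and $|Y|\ge\beta|X|$.*

**Proof.** Part (a) follows from (6), since $pm\ge\ln n$.

(b) If $\xi\sim\text{Binomial}(d,p)$ and $0<z<1$, then
$$\mathbb P(\xi<\gamma\ln n)\le z^{-\gamma\ln n}\,\mathbb Ez^\xi\le n^{\gamma\ln(1/z)}e^{-(1-z)dp}.$$
Fix $z$ with $(1-z)(1+\varepsilon)>1+\varepsilon/2$, and then fix $\gamma$ with $\gamma\ln(1/z)\le\varepsilon s/4$. We work on the event of Lemma 4.

A node $j\in T_k$ has at least $(\sigma-o(1))m$ allowed neighbors in $V_k$. Since $p_c\ge p_1$, the first claim fails with probability at most $nK\cdot n^{\varepsilon s/4}(nK)^{-1-\varepsilon/2}\to0$.

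A node $i\notin V_k$ has at least $(1-o(1))sm(1+\sigma b)$ allowed neighbors outside $T_k$, where $b=|S_i\setminus\{c_i,k\}|$. Unconditionally, $b\sim\text{Binomial}(K-2,\sigma)$. Put $h=smp_c$, so that $h\ge\ln(ns^K)$ and $\sigma h\ge s\ln n$. Averaging over $b$ and summing over $(i,k)$, we find that the second claim fails with probability at most
$$nK\,n^{\varepsilon s/4}e^{-(1+\varepsilon/2)h}\,\mathbb Ee^{-\sigma hb}\le nK\,n^{-\varepsilon s/4}e^{-h}\,(s+\sigma n^{-s})^{K-2}.$$
If $K\le\ln^2n$, the last factor is $O(s^K)$, and the bound is $O(Kn^{-\varepsilon s/4})$. If $K>\ln^2n$, the last factor is $e^{-\Omega(\ln^2n)}$. In both cases the bound tends to zero.

For fixed $K$, the third claim follows from the second after dividing $\gamma$ by $4K$. For $K\to\infty$ and $i\notin L$, Lemma 4(c) shows that the expected count is at least $\sigma sK\ln n$. By the Chernoff bound, the count falls below half of this value with probability at most $n^{-\sigma sK/8}$. A union bound proves the claim for $\gamma\le\sigma s/8$.

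(c) Let $|X|=q$, $|Y|=u$ and $x=(\gamma/2)u\ln n$. A violation requires at least $x$ distinct edges among at most $qu$ pairs. Its probability is at most
$$(equp/x)^x\le(Cq/m)^x,$$
where $C$ is a constant because $pm=O(\ln n)$. Choose $\delta$ so that $eC^2\delta\le1$ and $(C\delta)^{\gamma/4}\le e^{-4}$. Then the probability is at most $n^{-4u}(Cq/m)^{x/2}$, with $Cq/m<1$.

For a given $u$, there are at most $n^{2u}$ pairs $(X,Y)$ with $q\le u$. Their total contribution is at most $\sum_{u\ge1}n^{-2u}\to0$.

In the second family, $u\ge\beta q$ implies $x/2\ge2q$ for large $n$. There are at most $K(em/q)^q$ choices of $X$ of size $q$, and
$$(em/q)^q(Cq/m)^{2q}=(eC^2q/m)^q\le1.$$
Summing over $q\le m$ and over $Y$ gives at most $\sum_{u\ge1}n\cdot n^u\cdot n^{-4u}\to0$. ∎
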